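\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{On Fast Rates for Pairwise Quantile Regression - An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pairwise quantile regression describes how a similarity score between two
independent observations depends on their covariates, by minimizing the pinball
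loss averaged over all pairs in a sample of size $n$. Therezien,
Cl\'emen\c{c}on, Girard and El-Abdouni (2026) bound the excess risk of this
procedure over a bounded class of VC dimension $L$ by a multiple of
$(L\log n+\log(1/\delta))/n$, with probability $1-\delta$. Their argument relies
on concentration inequalities for degenerate $U$-processes and on the
localization theory of empirical processes. This article gives a short,
self-contained proof that uses neither. It exchanges disjoint pairs of
observations with independent copies, and then needs only the inequality
$e^x\le 1+x+x^2$ on $[-1,1]$, Sauer's counting lemma, and the inequalities of
Jensen and Markov. The constant is explicit and the score need not be bounded.
The constant involves the parameters of the density assumption, and an example
shows that it must, although it is called universal in the original statement.
\end{abstract}

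\section{Introduction}

The errors of a biometric system come from unusually high or low similarity
scores, about which a conditional mean says little. This led \citet{TCGE26} to
extend \textit{quantile regression} \citep{KB78} to a response $s(X,X')$ computed
from two independent observations. The empirical risk is then a $U$-statistic,
and their main result (Theorem~1 therein) is that its minimizers learn at the fast
rate $\log(n)/n$ when the conditional density of the score is bounded below near
the target quantile. Their proof, the only one we know of, follows the method
developed for ranking by \citet{CLV08}; see also \citet{Rej12} and
\citet{Zhou23}. The $U$-statistic is split into a linear part and a degenerate
part. The first is handled by Theorem~8.3 of \citet{Mas07}, which rests on
Talagrand's inequality, peeling and a fixed point equation. The second requires a
moment inequality for degenerate $U$-processes. Both need chaining and the entropy
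bound of \citet{Hau95}. Our aim is to prove the theorem without any of these
tools. The decomposition is useful when only the linear part has small variance.
For the pinball loss the whole kernel has small variance, so we can afford to work
with $\lfloor n/2\rfloor$ disjoint pairs. On these pairs, one symmetrization and
one union bound give the fast rate.

Section~\ref{sec:background} recalls the ideas we borrow and their sources.
Section~\ref{sec:main} states the theorem and the two inequalities from which it
follows. Complete proofs are in Appendix~\ref{app:proofs}.
Appendix~\ref{app:discussion}, which these proofs do not use, discusses the
constant and the complexity assumption.

\section{Background and Preliminaries}\label{sec:background}

We fix the notation for the pinball loss, $U$-statistics and VC classes, and
relate our argument to earlier work.

\subsection{Quantile Regression and the Pinball Loss}

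Fix $\tau\in(0,1)$ and let $\rho_\tau(u)=u(\tau-\I\{u<0\})$ be the
\textit{pinball loss}. The map $t\mapsto\rho_\tau(y-t)$ is continuous, with slope
$-\tau$ to the left of $y$ and $1-\tau$ to the right. It is therefore
$1$-Lipschitz, and
\begin{equation}\label{eq:pinball}
\rho_\tau(y-b)-\rho_\tau(y-a)=\int_a^b\bigl(\I\{y\le t\}-\tau\bigr)\,dt .
\end{equation}
This is a form of the identity of \citet{Kni98}. It is well known that a lower
bound on the density near the quantile makes the excess risk dominate the second
moment of the excess loss; see Theorems~2.7 and~2.8 of \citet{SC11}.
Proposition~\ref{prop:variance} below is an instance of this fact, and we prove it
directly.

\subsection{$U$-statistics and Symmetrization}

Let $V,V',V_1,\dots,V_n$ be i.i.d.\ with values in a measurable space $\cV$, where
$n\ge2$. For a bounded measurable kernel $h:\cV^2\to\mathbb{R}$, write
\[
\theta(h)=\E[h(V,V')],\qquad
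U_n(h)=\frac{2}{n(n-1)}\sum_{i<j}h(V_i,V_j).
\]
\citet{Hoe63} observed that $U_n(h)$ is the conditional expectation of an average
over $\lfloor n/2\rfloor$ disjoint pairs chosen at random. \citet{CLV08} use this
for rates of order $1/\sqrt n$, and turn to the decomposition for faster ones.
\citet{RACL14} combine it with Bernstein's inequality to get fast PAC-Bayesian
rates in bipartite ranking, and \citet{RA15} obtain a Talagrand-type inequality
from a related device.

Exchanging observations with those of an independent \textit{ghost sample} goes
back to \citet{VC71}. For i.i.d.\ data, it is known that a negative quadratic
offset in the symmetrized process can replace localization \citep{LRS15,ZH16}. The
work closest to ours in technique is that of \citet{GSZ21}, who derive fast
PAC-Bayesian bounds for i.i.d.\ data from an exponential inequality for a single
exchange. Inequality~\eqref{eq:twopoint} below is a version of their main lemma,
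with cruder constants that allow a three-line proof. Our contribution is to merge
this exchange with Hoeffding's random pairs, and to show that, after rounding, the
resulting bound gives the whole theorem.

\paragraph{VC Classes.}
The VC dimension of a family of sets is the largest size of a set on which it cuts
out every subset. As usual, the VC dimension of a class of real functions $q$ is
that of their subgraphs $\{(w,t):t<q(w)\}$. We use it only through a weak form of
the lemma of \citet{Sau72}, whose proof is recalled in Appendix~\ref{app:sauer}.

\begin{lemma}\label{lem:sauer}
A family of sets of VC dimension at most $L$ has at most $(p+1)^L$ distinct traces
on a set of $p$ points.
\end{lemma}

We apply it to real functions by rounding them to a grid, a standard step
\citep[Chapter~12]{AB99}.

\section{Pairwise Quantile Regression}\label{sec:main}

We first describe the setting of \citet{TCGE26}, and then state the fast rate
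bound together with its two ingredients.

\subsection{Statistical Learning Framework}

An observation is a couple $V=(X,Z)$, where $Z\in\cZ$ is the covariate. Given a
real measurable score $s$, put $S=s(X,X')$ and let
$q^*(Z,Z')=Q_s(\tau\mid Z,Z')$ be the conditional $\tau$-quantile of $S$ given
$(Z,Z')$. For measurable $q:\cZ^2\to\mathbb{R}$, the excess loss, the excess risk
and the empirical excess risk are
\[
K_q(V,V')=\rho_\tau\bigl(S-q(Z,Z')\bigr)-\rho_\tau\bigl(S-q^*(Z,Z')\bigr),
\qquad \cE(q)=\theta(K_q),\qquad \widehat{\cE}_n(q)=U_n(K_q).
\]
The estimator $\hat q_\tau$ is any minimizer of the empirical pairwise pinball
loss, or equivalently of $\widehat{\cE}_n$, over a class $\cQ$ of measurable
functions.

\begin{assumption}[Bounded VC class]\label{ass:class}
The class $\cQ$ has VC dimension $L<\infty$, and its members take values in
$[-B,B]$ for some $B>0$.
\end{assumption}

\begin{assumption}[Density near the quantile]\label{ass:density}
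For some $\nu,r>0$ and all $(z,z')\in\cZ^2$, the law of $S$ given $(Z,Z')=(z,z')$
has a density that is at least $\nu$ on $[q^*(z,z')-r,\,q^*(z,z')+r]$.
\end{assumption}

The parameters $\nu$, $r$ and $B$ enter the analysis through the single constant
\[
A=\frac2\nu\max\Bigl(1,\frac{2B}{r}\Bigr).
\]
A density integrates to one, so $2\nu r\le1$ and therefore $A\ge 8B$.

\begin{remark}{\sc (On measurability)}
A function selected from the data, such as $\hat q_\tau$, is understood to be
jointly measurable in the sample and in its argument. The functionals $\theta$ and
$\cE$ are applied to it with the sample held fixed. No measurability of suprema is
needed.
\end{remark}

\subsection{Rate Bound Analysis - A Direct Argument}

The first ingredient bounds the second moment of the kernel by its mean. Here $P$
is the law of $(Z,Z')$.

\begin{proposition}\label{prop:variance}
Let Assumption~\ref{ass:density} hold and let $|q^*|\le B$. Every measurable
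$q:\cZ^2\to[-B,B]$ satisfies
\[
\theta(K_q^2)\le\|q-q^*\|_{L_2(P)}^2\le A\,\cE(q).
\]
\end{proposition}

See Appendix~\ref{app:variance} for the proof. In particular $\cE\ge0$ on $\cQ$.
When $q^*\in\cQ$, the quantity $\cE(q)$ is thus also the excess over the smallest
risk in the class, as in \citet{TCGE26}. The second ingredient, proved in
Appendix~\ref{app:swap}, is the only deviation bound we need.

\begin{lemma}\label{lem:swap}
Let $m=\lfloor n/2\rfloor$. Let $\cH$ be a class of measurable kernels
$\cV^2\to[-\frac1{25},\frac1{25}]$ that yields at most $N$ distinct vectors of
values on any $2m$ points of $\cV^2$. If $\hat h\in\cH$ is selected from
$V_1,\dots,V_n$ and $\delta\in(0,1)$, then with probability at least $1-\delta$,
\[
\theta(\hat h)\le U_n(\hat h)+5\,\theta(\hat h^2)+\frac{\log(N/\delta)}{m}.
\]
\end{lemma}

For $h=K_q/(10A)$, Proposition~\ref{prop:variance} says that the quadratic term is
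at most half of the left-hand side. At the empirical minimizer, the term $U_n(h)$
is nonpositive. Only $\log(N/\delta)/m$ remains, and rounding $q$ to $n$ levels
gives $N\le n^{2L}$. This leads to the main theorem.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:class} and~\ref{ass:density} hold, with $q^*\in\cQ$. For
every $n\ge2$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\cE(\hat q_\tau)\le\frac{A}{n}\bigl(120\,L\log n+60\log(1/\delta)+1\bigr).
\end{equation}
In particular, if $s$ is bounded, then with $C=120A\max(1,1/B)$,
\begin{equation}\label{eq:original}
\cE(\hat q_\tau)\le C\left(\frac{L\log n}{n}
+\frac{(B+\|s\|_\infty)\log(1/\delta)+L}{n}\right).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Inequality~\eqref{eq:original} is the
bound in Theorem~1 of \citet{TCGE26}. Inequality~\eqref{eq:main} uses neither the
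boundedness of $s$ nor the symmetry of $s$ and $q$, which are assumed there. Along
with Proposition~\ref{prop:variance}, it immediately bounds the estimation error.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, with probability at least $1-\delta$,
\[
\|\hat q_\tau-q^*\|_{L_2(P)}\le A\sqrt{\frac{120\,L\log n+60\log(1/\delta)+1}{n}} .
\]
\end{corollary}

\begin{remark}{\sc (On the constant)}
\citet{TCGE26} call $C$ universal, while in their proof it depends on $\tau$,
$\nu$ and $B$. Ours depends on $\nu$, $r$ and $B$ only. It is the same for all
$n$, $\delta$, $L$, $\tau$ and all models satisfying the assumptions with these
parameters. With an absolute constant, \eqref{eq:original} would be false:
Appendix~\ref{app:constant} shows that $C$ must depend on both $\nu$ and $r$.
\end{remark}

\begin{remark}{\sc (On the use of all pairs)}
The proof also works if the empirical risk is averaged over one fixed list of
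$\lfloor n/2\rfloor$ disjoint pairs: take the list $M$ in Appendix~\ref{app:swap}
to be that one. The rate in Theorem~\ref{thm:main} thus comes from the curvature
of the risk, and does not require the reduced variance of $U$-statistics.
\end{remark}

\section{Conclusion}

The fast rate for pairwise quantile regression follows from a second moment bound,
a count of rounded functions and one exchange argument. The method applies because
the excess risk controls the second moment of the kernel itself. When it controls
only the variance of the linear part, as in the ranking examples of \citet{CLV08},
our argument does not replace theirs.

\appendix

\section{Technical Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:sauer}}\label{app:sauer}

\begin{proof}
This is the classical induction. If $p=0$ or $L=0$, there is at most one trace.
Otherwise remove a point $x$. There are at most $p^L$ traces on the other $p-1$
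points. Those that occur both with and without $x$ form a family of dimension at
most $L-1$, so there are at most $p^{L-1}$ of them. The total is at most
$p^L+p^{L-1}\le(p+1)^L$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:variance}}\label{app:variance}

\begin{proof}
The first inequality holds because the loss is $1$-Lipschitz. For the second,
condition on $(Z,Z')$ and let $F$ be the conditional distribution function of $S$.
It is continuous, so $F(q^*)=\tau$. For $0\le u\le 2B$,
Assumption~\ref{ass:density} shows that $F(q^*+u)-\tau$ and $\tau-F(q^*-u)$ are
both at least $\nu\min(u,r)\ge 2u/A$. Since $|q-q^*|\le2B$,
identity~\eqref{eq:pinball} gives
\[
\E[K_q\mid Z,Z']=\int_{q^*}^{q}\bigl(F(t)-\tau\bigr)\,dt
\ge\int_0^{|q-q^*|}\frac{2u}{A}\,du=\frac{(q-q^*)^2}{A}.
\]
It remains to take expectations.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:swap}}\label{app:swap}

\begin{proof}
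Put $\Delta=\theta(\hat h)-5\theta(\hat h^2)-U_n(\hat h)$. By Markov's inequality,
it suffices to show that $\E[e^{m\Delta}]\le N$.

\paragraph{An Inequality for Two Numbers.}
Let $g(a,b)=b-5b^2-a$, where $|a|,|b|\le\frac1{25}$. Then
$|g(a,b)|\le|a|+\frac65|b|\le1$, and Cauchy--Schwarz gives
$g(a,b)^2\le\frac52(a^2+b^2)$. Also $g(a,b)+g(b,a)=-5(a^2+b^2)$. As
$e^x\le1+x+x^2$ on $[-1,1]$, we get
\begin{equation}\label{eq:twopoint}
e^{g(a,b)}+e^{g(b,a)}\le 2-5(a^2+b^2)+5(a^2+b^2)=2 .
\end{equation}

\paragraph{Drawing Disjoint Pairs.}
Let $D=(V_1,\dots,V_n)$ and let $D'=(V_1',\dots,V_n')$ be an independent copy.
Independently of both, draw uniformly a list $M$ of $m$ disjoint pairs of indices
$i_k<j_k$ in $\{1,\dots,n\}$. Write $\omega=(D,D',M)$,
$\xi_k=(V_{i_k},V_{j_k})$ and $\xi_k'=(V'_{i_k},V'_{j_k})$, and define
\[
G(h,\omega)=\sum_{k=1}^m g\bigl(h(\xi_k),h(\xi_k')\bigr),\qquad
\Psi(\omega)=e^{G(\hat h,\omega)},
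\]
where $\hat h$ is computed from the first component of $\omega$. Given $D$, each
$\xi_k$ is uniform over the observed pairs and each $\xi'_k$ has the law of
$(V,V')$. Hence $\E[G(\hat h,\omega)\mid D]=m\Delta$, and Jensen's inequality
gives $\E[e^{m\Delta}]\le\E[\Psi(\omega)]$.

\paragraph{Exchanging the Pairs.}
For $\sigma\subseteq\{1,\dots,m\}$, let $\omega^\sigma$ be obtained from $\omega$
by exchanging $\xi_k$ and $\xi_k'$ for every $k\in\sigma$. The pairs are disjoint,
so each exchange leaves the other pairs untouched. Given $M$, the operation
permutes $2n$ i.i.d.\ variables, so $\omega^\sigma$ has the same law as $\omega$.

Now fix $\omega$. Choose a set $\cH_\omega\subseteq\cH$ of at most $N$ kernels
that realizes every vector of values of $\cH$ on
$\xi_1,\xi_1',\dots,\xi_m,\xi_m'$. For each $\sigma$, the number
$G(h,\omega^\sigma)$ depends on $h$ only through this vector. Whichever kernel is
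selected from $\omega^\sigma$, we therefore have
$\Psi(\omega^\sigma)\le\sum_{h\in\cH_\omega}e^{G(h,\omega^\sigma)}$. Averaging
over $\sigma$ and using~\eqref{eq:twopoint},
\[
\frac1{2^m}\sum_\sigma\Psi(\omega^\sigma)
\le\sum_{h\in\cH_\omega}\ \prod_{k=1}^m
\frac{e^{g(h(\xi_k),h(\xi_k'))}+e^{g(h(\xi_k'),h(\xi_k))}}{2}\le N .
\]
The left-hand side has expectation $\E[\Psi(\omega)]$, so $\E[e^{m\Delta}]\le N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
We apply Lemma~\ref{lem:swap} to a rounded version of $\hat q_\tau$.

\paragraph{Rounding and Counting.}
Let $\eta=2B/n$ and $t_l=-B+l\eta$. For $q\in\cQ$, put
\[
\bar q=-B+\eta\sum_{l=1}^{n-1}\I\{t_l<q\}.
\]
Then $|\bar q|\le B$ and $|K_q-K_{\bar q}|\le|q-\bar q|\le\eta$. The values of
$K_{\bar q}$ at $2m$ given points of $\cV^2$ are determined by the trace of the
subgraph of $q$ on the corresponding points $((z,z'),t_l)$, of which there are at
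most $2m(n-1)\le n^2-1$. By Lemma~\ref{lem:sauer}, there are at most $n^{2L}$ such
traces. Moreover $|K_{\bar q}|\le2B\le A/4$. Lemma~\ref{lem:swap} therefore
applies to $\cH=\{K_{\bar q}/(10A):q\in\cQ\}$ with $N=n^{2L}$.

\paragraph{Conclusion.}
Take $q=\hat q_\tau$. With probability at least $1-\delta$,
\[
\cE(\bar q)\le\widehat{\cE}_n(\bar q)+\frac{\theta(K_{\bar q}^2)}{2A}
+\frac{10A\log(n^{2L}/\delta)}{m}.
\]
The first term on the right is at most $\eta$, because
$\widehat{\cE}_n(\hat q_\tau)\le\widehat{\cE}_n(q^*)=0$. The second is at most
$\cE(\bar q)/2$, by Proposition~\ref{prop:variance}. Hence
\[
\cE(\hat q_\tau)\le\eta+\cE(\bar q)\le3\eta+\frac{20A\log(n^{2L}/\delta)}{m}.
\]
Since $3\eta\le A/n$ and $m\ge n/3$, this gives~\eqref{eq:main}. If $L\ge1$, then
\eqref{eq:original} follows term by term. If $L=0$, then $\cQ=\{q^*\}$ and the
excess risk is zero.
\end{proof}

\section{Discussion on the Constant and the Assumptions}\label{app:discussion}

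We show that the constant cannot be absolute, and that the proof also covers VC
classes defined through covering numbers.

\subsection{Dependence on the Density Parameters}\label{app:constant}

\begin{proposition}\label{prop:lower}
Let $\tau=1/2$ and let $\cQ$ consist of the constants $0$ and $1$, so that
$B=L=1$. For all large enough $n$, and all $\nu>0$ and $r\in(0,1]$ with
$\nu r=n^{-1/2}$, there is a model satisfying Assumption~\ref{ass:density}, with
$s$ symmetric, $\|s\|_\infty\le2$ and $q^*=0$, in which
\[
\cE(\hat q_\tau)\ge\frac1{2\sqrt n}=\frac{A}{8n}
\qquad\text{with probability greater than }\frac1{20}.
\]
\end{proposition}

\begin{proof}
Let $p=n^{-1/2}<1/2$. Let $F$ be the distribution function with density $\nu$ on
$[-r,r]$, density $1/2-p$ on $\{1<|t|\le2\}$, and no mass elsewhere. Take $Z$
constant, $X$ uniform on $(0,1)$, and $s(x,x')=F^{-1}(\max(x,x')^2)$, where
$F^{-1}$ is the quantile function. As $\max(X,X')^2$ is uniform, $S$ has
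distribution function $F$. Thus $q^*=0$ and
\[
\cE(1)=\int_0^1\bigl(F(t)-\tfrac12\bigr)\,dt=p\,(1-r/2)\ge p/2 .
\]
By~\eqref{eq:pinball}, $K_1\le\I\{S\le1\}-1/2$. Also $S\le1$ exactly when both $X$
and $X'$ are at most $\alpha_n=\sqrt{1/2+p}$. If $T$ is the number of indices $i$
with $X_i\le\alpha_n$, then
\[
\widehat{\cE}_n(1)\le\frac{T(T-1)}{n(n-1)}-\frac12\le\frac{T^2}{n^2}-\frac12 .
\]
So $\hat q_\tau=1$ whenever $T<n/\sqrt2$. The variable $T$ is binomial with
parameters $n$ and $\alpha_n=(1+n^{-1/2})/\sqrt2+O(1/n)$. By the central limit
theorem, the probability of this event tends to
$\Phi\bigl(-\sqrt{1+\sqrt2}\,\bigr)\approx0.06$, where $\Phi$ is the standard
normal distribution function.
\end{proof}

In this example, the right-hand side of~\eqref{eq:original} at $\delta=1/20$ is of
order $C\log(n)/n$, so $C$ must be at least of order $\sqrt n/\log n$. The choice
$(\nu,r)=(n^{-1/2},1)$ shows that $C$ has to depend on $\nu$, and the choice
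$(\nu,r)=(1,n^{-1/2})$ that it has to depend on $r$. The second choice also
explains why Proposition~\ref{prop:variance} has the factor $A$ where
\citet{TCGE26} have $2/\nu$. Their inequality
$\|q-q^*\|^2_{L_2(P)}\le(2/\nu)\cE(q)$ is valid when $|q-q^*|\le r$, but here it
fails for $q=1$.

\subsection{Classes Defined by Covering Numbers}

The VC property is sometimes defined differently. One asks that, for some $a\ge1$,
every finitely supported probability measure $\mu$ and every
$\varepsilon\in(0,B]$, the class $\cQ$ contain an $\varepsilon$-net in $L_1(\mu)$
of size at most $(aB/\varepsilon)^L$. The proof then needs no rounding. In
Appendix~\ref{app:swap}, take $\cH=\{K_q/(10A):q\in\cQ\}$, and let $\cH_\omega$
come from a $(B/n)$-net for the uniform measure on the covariates of the $2m$
pairs. The vector of values of any $h\in\cH$ is within $\ell_1$-distance $1$ of
that of a member of $\cH_\omega$. Since $g$ is $\frac75$-Lipschitz in each
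variable, this replacement changes each $G(h,\omega^\sigma)$ by at most $\frac75$.
The conclusion of Lemma~\ref{lem:swap} thus holds with $N=e^{7/5}(an)^L$.
Proposition~\ref{prop:variance} then gives, with probability at least $1-\delta$,
\[
\cE(\hat q_\tau)\le\frac{60A}{n}\Bigl(L\log(an)+\log(1/\delta)+\frac75\Bigr).
\]

\end{document}
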